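# Bayes-consistency without recovery: metric medians that cannot be estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsir Cohen and Kontorovich showed that the Bayes risk of metric-valued regression can be attained in every separable label space, given a finite first moment. We show that this cannot be strengthened to convergence to the Bayes predictor, even if that predictor is unique, the labels are bounded, and there is only one instance. The counterexample is a classical space: the geometric median in $C[0,1]$ has no consistent estimator, although the Fréchet $p$-mean has one for every $p>1$. We then determine the extent of the phenomenon. For each $p\ge1$, unique $p$-means are estimable under all compatible complete metrics on a Polish space exactly when it is $\sigma$-compact, and under all equivalent norms on a separable Banach space exactly when it is reflexive. Over an uncountable instance space, either every Bayes-consistent learner recovers the Bayes predictor or no learner does.

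## 1 Introduction

A regression procedure may be asked to predict as well as the optimal rule, or to find that rule. For real labels and squared loss the two goals coincide, since the excess risk is the squared $L_2$ distance to the regression function. In this paper we study how far apart they are when the labels lie in a metric space.

A learner observes an iid sample from an unknown distribution $\bar\mu$ on $\mathcal X\times\mathcal Y$, where $(\mathcal Y,\ell)$ is a metric space. It outputs $f_n:\mathcal X\to\mathcal Y$ and incurs the risk $R(f_n)=\mathbb E\,\ell(f_n(X),Y)^p$. For the metric loss $p=1$, Tsir Cohen and Kontorovich (2022) obtain $R(f_n)\to R^*$ almost surely, assuming only separability and a finite first moment. They stress that the Bayes predictor $f^*$ may take values that never occur in the sample. We ask whether those values can be found: if $f^*$ is unique, can some learner guarantee $f_n\to f^*$?

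**Our contribution.** The answer is negative for $\mathcal Y=C[0,1]$, already when $\mathcal X$ is a single point and $f^*$ is the median of $Y$. To our knowledge, this is the first example of a complete separable space in which a unique Fréchet median or mean defeats *every* estimator. We characterize the topologies, and the isomorphism classes of Banach spaces, in which such examples occur. For uncountable $\mathcal X$, we characterize the individual metrics.

**Related work.** Universal Bayes-consistency in metric spaces was developed by Hanneke et al. (2021), Tsir Cohen and Kontorovich (2022), and Blanchard and Jaillet (2023). Tsir Cohen, Hanneke and Kontorovich (2026) showed that the moment assumption cannot be replaced by $R^*<\infty$. Their lower bound concerns the risk and requires unbounded labels. Ours concerns problems in which the risk is easy to minimize.

Strong laws for Fréchet means go back to Ziezold (1977); see Schötz (2022), Evans and Jaffe (2024), and, for Banach spaces, Romon (2022). The most general one we know is due to Jaffe (2024). It covers spaces with a suitable weak convergence, including uniformly convex, Hadamard and Wasserstein spaces. It needs one moment fewer than our positive results and does not assume uniqueness, but it does not cover all $\sigma$-compact or all reflexive spaces. In Fréchet regression it is customary to assume a well-separated minimizer (Petersen and Müller, 2019). We show that universal consistency requires this assumption, whatever the method.

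Our category argument is classical (Le Cam and Schwartz, 1960; Cover, 1973; Dembo and Peres, 1994), and our estimator uses relaxed mean sets in the spirit of Blanchard and Jaffe (2022). Nonreflexive spaces have been renormed so that centers *fail to exist* (Veselý, 1993; Kadets, 2011), or so that norm attainment is descriptively complex (Kaufman, 1991; Kurka, 2011). These are the closest precedents for our renorming. The regression lower bound uses the variational argument of Borwein and Preiss (1987) and random labelings as in Devroye (1982).

## 2 Main results and overview of techniques

Call $(\mathcal Y,\ell)$ *$p$-estimable* if a single estimator converges in probability to the Fréchet $p$-mean for every law that has a finite $p$-th moment and a unique $p$-mean. The $1$-mean is the median. Our main result is the following.

**Theorem 1.** *The space $C[0,1]$ with the supremum norm is $p$-estimable if and only if $p>1$. For $p=1$ and every estimator $\hat y_n$, there is a countably supported law on the ball of radius $5$, with a unique median $m$, such that*
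$$\limsup_{n\to\infty}\ \mathbb E\,\big|\hat y_n(\tfrac12)-m(\tfrac12)\big|\ \ge\ \tfrac12 .$$

Thus even one value of the median curve cannot be estimated. Taking $Y$ independent of $X$ transfers the lower bound to every instance space and every marginal. The next theorem identifies the spaces in which no choice of metric or norm produces such an example.

**Theorem 2.** *Fix $p\ge1$.*

*(a) A Polish space is $p$-estimable under every compatible complete metric if and only if it is $\sigma$-compact.*

*(b) A separable real Banach space is $p$-estimable under every equivalent norm if and only if it is reflexive.*

*Both lower bounds hold for laws supported on three fixed points.*

All the lower bounds allow randomization, and the estimators in Theorems 1 and 2 converge almost surely.

For countable $\mathcal X$, recovering $f^*$ is equivalent to estimability, since an estimator can be run at each atom. For uncountable $\mathcal X$ it is strictly harder. Call a unique mean *well separated* if every minimizing sequence converges to it.

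**Theorem 3.** *Let $\mathcal X$ be an uncountable Polish space, let $(\mathcal Y,\ell)$ be complete and separable, and let $p\ge1$. The following are equivalent.*

*(i) Every unique $p$-mean in $\mathcal Y$ is well separated.*

*(ii) Every strongly Bayes-consistent learner recovers the Bayes predictor.*

*(iii) Some learner recovers the Bayes predictor.*

*If (i) fails, recovery is impossible even under a known atomless $\mathcal X$-marginal.*

Together with Corollary 13, these results give the following necessary and sufficient conditions for recovery.

| Label space | $\mathcal X$ countable | $\mathcal X$ uncountable |
|---|---|---|
| $C[0,1]$ | $p>1$ | never |
| Polish, under every compatible complete metric | $\sigma$-compact | compact |
| Separable Banach, under every equivalent norm | reflexive | finite-dimensional |

A small example separates the two columns. Tsir Cohen and Kontorovich consider three labels $a,b,c$ at mutual distance $1$ and a center $o$ at distance $1/2$ from each. Add labels $o_1,o_2,\dots$, with $o_k$ at distance $1/2+2^{-k}$ from $a,b,c$ and at distance $1$ from all other labels. This space is countable, hence estimable. But the uniform law on $\{a,b,c\}$ has the unique median $o$ and the minimizing sequence $(o_k)$. So no learner on $\mathcal X=[0,1]$ recovers the Bayes predictor.

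The proof of Theorem 1 uses a feature of the metric loss. The medians of $\frac12(\delta_a+\delta_b)$ are all the points metrically between $a$ and $b$. Mixing such laws intersects these sets, provided that the intersection is nonempty. In $C[0,1]$ this lets us impose countably many inequalities on the increments of a curve. We choose inequalities that each depend on finitely many bits of a sequence $\theta$. Their only *continuous* solution reveals whether $\theta$ has infinitely many ones, which no statistical procedure can decide in the limit.

**Open problem.** Find a geometric condition on a given metric space that is equivalent to $p$-estimability. In particular, for $p>1$, is it enough that every law with a finite $p$-th moment has exactly one mean?

## 3 Definitions and notation

Throughout, $\mathcal X$ is Polish, $(\mathcal Y,\ell)$ is complete and separable, and $p\in[1,\infty)$. Fix a dense sequence $(d_i)_{i\ge1}$ in $\mathcal Y$ and put $\langle y\rangle=1+\ell(d_1,y)$. Note that $\ell(y,y')\le\langle y\rangle\langle y'\rangle$. For a law $\nu$ with $\int\langle z\rangle^p\,d\nu<\infty$, let
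$$F_\nu(y)=\int\ell(y,z)^p\,d\nu(z).$$
Minkowski's inequality gives
$$\big|F_\nu(y)^{1/p}-F_\nu(y')^{1/p}\big|\le\ell(y,y')\le F_\nu(y)^{1/p}+F_\nu(y')^{1/p}.\tag{1}$$
Hence $F_\nu$ is continuous and its minimizing sequences are bounded. Let $\mathcal U$ be the set of such laws for which $F_\nu$ has exactly one minimizer, denoted $m(\nu)$.

A distribution $\bar\mu$ with $\mathcal X$-marginal $\mu$ and conditional laws $\nu_x$ is *identifiable* if $\mathbb E\langle Y\rangle^p<\infty$ and $\nu_x\in\mathcal U$ for $\mu$-almost every $x$. Its Bayes predictor is $f^*(x)=m(\nu_x)$, and $R^*=R(f^*)$. On a Borel set of full measure, $f^*$ has the Borel graph $\{(x,y):F_{\nu_x}(y)\le F_{\nu_x}(d_i)\ \forall i\}$, so it is measurable (Kechris, 1995, Theorem 14.12).

Estimators $\hat y_n$ and learners $f_n(x)$ are jointly measurable in the sample, an independent random seed and, for learners, $x$. A learner is *strongly Bayes-consistent* if $R(f_n)\to R^*$ almost surely for every identifiable $\bar\mu$. It *recovers the Bayes predictor* if, for every identifiable $\bar\mu$,
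$$\mathbb E\int\min\{1,\ell(f_n,f^*)\}\,d\mu\to0 .$$

Let $\Theta=\{0,1\}^{\mathbb N}$ with the product topology. Let $Q\subset\Theta$ be the countable dense set of sequences with finitely many ones. For $\theta\in Q$, let $k(\theta)$ be the position of the last one, with $k(\theta)=0$ for the zero sequence. We write $\theta'\sim_n\theta$ if the first $n$ bits agree.

## 4 Two criteria for estimability

The first criterion supplies the lower bounds.

**Lemma 4.** *Let $\theta\mapsto\nu_\theta\in\mathcal U$ be continuous in total variation on $\Theta$. Let $\varphi:\mathcal Y\to[0,1]$ be continuous, with $\varphi(m(\nu_\theta))=\mathbb 1[\theta\notin Q]$. Then for every estimator there is a $\theta$ such that*
$$\limsup_n\ \mathbb E_\theta\big|\varphi(\hat y_n)-\varphi(m(\nu_\theta))\big|\ge\tfrac12 .$$
*In particular, $\mathcal Y$ is not $p$-estimable.*

*Proof.* The function $e_n(\theta)=\mathbb E_\theta\varphi(\hat y_n)$ is continuous, because $|e_n(\theta)-e_n(\theta')|\le n\,\mathrm{TV}(\nu_\theta,\nu_{\theta'})$. If no $\theta\in Q$ has the stated property, then the $G_\delta$ set $\bigcap_N\bigcup_{n\ge N}\{e_n<1/2\}$ contains $Q$, and so it is dense. Since $Q$ is meagre, Baire's theorem gives a $\theta\notin Q$ in this set. That $\theta$ has the stated property. ∎

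The second supplies the upper bounds.

**Lemma 5** (proof in Section A.1). *Let $\mathcal C$ be a countable family of nonempty bounded subsets of $\mathcal Y$ whose members of diameter at most $2^{-j}$ cover $\mathcal Y$, for every $j$. Suppose that for all $\nu\in\mathcal U$ and $C\in\mathcal C$,*
$$\inf_C F_\nu=\min_{\mathcal Y}F_\nu\quad\Longrightarrow\quad m(\nu)\in C.\tag{2}$$
*Then some estimator converges to $m(\nu)$ almost surely for every $\nu\in\mathcal U$.*

Condition (2) holds whenever $F_\nu$ attains its infimum on $C$.

## 5 Construction and analysis: $\mathcal Y=C[0,1]$

For the lower bound we rescale the domain and work in $C[-1,4]$, so that the point $1/2$ becomes $3/2$. Let $K\subset[0,1]$ be the middle-thirds Cantor set. With independent fair bits $\xi_n$, let $G_\theta$ be the distribution function of
$$V_\theta=\sum_{n\ge1}2\theta_n\xi_n3^{-n}\in K.$$
If $\theta\notin Q$, then $G_\theta$ is continuous. If $\theta\in Q$, it is a step function with finitely many jumps. For $k\ge0$, let $H_k$ be the distribution function of the uniform law on $[2+2^{-k-1},2+2^{-k}]$. The intended medians are the continuous functions
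$$y_\theta=\begin{cases}G_\theta,&\theta\notin Q,\\ H_{k(\theta)},&\theta\in Q.\end{cases}$$
They satisfy
$$y_\theta(3/2)=\mathbb 1[\theta\notin Q].\tag{3}$$

Let $D$ be the set of rationals in $[-1,4]\setminus(K\cup\{2\})$. It is dense and contains both endpoints. Each $t\in D$ has a neighborhood on which all the $G_\theta$, and all but finitely many $H_k$, are constant. On that neighborhood the $y_\theta$ have a common Lipschitz constant.

We first express an inequality between two values of a curve as metric betweenness.

**Lemma 6.** *Let $t\ne t'$ be in $D$, let $\sigma,\sigma'\in\{\pm1\}$, and let $|\gamma|\le2$. There are $a,b\in C[-1,4]$ of norm at most $5$, with $\|a-b\|=6$, such that:*

*(i) every $y\in C[-1,4]$ with $\|y-a\|+\|y-b\|=6$ satisfies $\sigma y(t)+\sigma'y(t')\le\gamma$;*

*(ii) every $y_\theta$ that satisfies this inequality has $\|y_\theta-a\|+\|y_\theta-b\|=6$.*

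*Proof.* Choose $\delta\in(0,|t-t'|/2)$ so small that every $y_\theta$ is $(1/\delta)$-Lipschitz within distance $\delta$ of $t$ and of $t'$. Put $\tau_u(s)=(1-|s-u|/\delta)_+$ and
$$a=-3\sigma\tau_t,\qquad b=3\sigma\tau_t-(3-\gamma)\sigma'\tau_{t'}.$$
The two tents have disjoint supports and $1\le3-\gamma\le5$, which gives the claims about norms.

Evaluating at $t$ and at $t'$ gives $\|y-a\|\ge3+\sigma y(t)$ and $\|y-b\|\ge3-\gamma+\sigma'y(t')$. Adding these proves (i).

For (ii), let $y=y_\theta$ and $z\in\{a,b\}$. Outside the tents, $|y-z|\le1$. If $s$ lies under the tent at $u\in\{t,t'\}$ and $\tau=\tau_u(s)$, then $z(s)=\tau z(u)$. Therefore
$$|y(s)-z(s)|\le|y(s)-y(u)|+(1-\tau)|y(u)|+\tau|y(u)-z(u)|\le2(1-\tau)+\tau|y(u)-z(u)|.$$
It follows that
$$\|y-z\|\le\max\{2,\ |y(t)-z(t)|,\ |y(t')-z(t')|\}.$$
Write $c=\sigma y(t)\in[-1,1]$. For $z=a$ the maximum is $3+c$. For $z=b$ it is $3-c$, because the assumed inequality gives $|y(t')-b(t')|=3-\gamma+\sigma'y(t')\le3-c$. So the two distances sum to at most $6$, and the triangle inequality gives equality. ∎

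Next we show that inequalities which each depend on finitely many bits determine $y_\theta$. For $n\ge1$, distinct $t,t'\in D$ and signs $\sigma,\sigma'$, consider the condition
$$\sigma y(t)+\sigma'y(t')\ \le\ \sup_{\theta'\sim_n\theta}\big(\sigma y_{\theta'}(t)+\sigma'y_{\theta'}(t')\big).\tag{4}$$

**Lemma 7.** *For every $\theta$, the only continuous function satisfying all the inequalities (4) is $y_\theta$.*

*Proof.* Clearly $y_\theta$ is a solution. Let $y$ be any continuous solution. Every $y_{\theta'}$ is nondecreasing, and equals $0$ at $-1$ and $1$ at $4$. The four choices of signs at $(t,t')=(-1,4)$ give $y(-1)=0$ and $y(4)=1$. The signs $(+,-)$ with $t<t'$ show that $y$ is nondecreasing.

Let $t<t'<2$ be in $D$, and take $3^{-n}$ smaller than the distance from $\{t,t'\}$ to $K$. If $\theta'\sim_n\theta$, then $|V_{\theta'}-V_\theta|\le3^{-n}$, so $G_{\theta'}$ agrees with $G_\theta$ at $t$ and $t'$. Every $H_k$ vanishes at both points. Thus (4) gives
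$$0\le y(t')-y(t)\le G_\theta(t')-G_\theta(t).\tag{5}$$

To the right of $2$ we use the following observation. If $2+2^{-n}<t$ and $\theta'$ has a one at some position $\ge n$, then $y_{\theta'}=1$ on $[t,4]$.

*Case $\theta\notin Q$.* Given $t\in D\cap(2,4)$, choose a large $n$ with $\theta_n=1$. The observation and (4) give $y(t)=y(4)=1$. By continuity, $y=1$ on $[2,4]$. By (5), the continuous function $G_\theta-y$ is nondecreasing on $[-1,2]$. It vanishes at both endpoints, so $y=G_\theta$.

*Case $\theta\in Q$.* By (5), $y$ is constant on each of the finitely many open intervals into which the jumps of $G_\theta$ divide $(-1,2)$. By continuity, $y=0$ on $[-1,2]$. Put $k=k(\theta)$. Given $2<t<t'$ in $D$, choose $n>k$ with $2+2^{-n}<t$. Every $\theta'\sim_n\theta$ other than $\theta$ has a one after position $n$. The observation and (4) therefore give
$$y(t')-y(t)\le H_k(t')-H_k(t).$$
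So $H_k-y$ is nondecreasing on $[2,4]$. It vanishes at both endpoints, so $y=H_k$. ∎

**Proof of Theorem 1 for $p=1$.** Enumerate the tuples $(n,t,t',\sigma,\sigma')$ by $j\ge1$. For each tuple, apply Lemma 6 with $\gamma$ equal to the right side of (4). This gives functions $a_j(\theta),b_j(\theta)$ that depend on finitely many bits of $\theta$. Define
$$\nu_\theta=\sum_{j\ge1}2^{-j-1}\big(\delta_{a_j(\theta)}+\delta_{b_j(\theta)}\big).$$
Every partial sum is locally constant in $\theta$, so $\theta\mapsto\nu_\theta$ is continuous in total variation. By the triangle inequality,
$$F_{\nu_\theta}(y)=\sum_{j\ge1}2^{-j-1}\big(\|y-a_j(\theta)\|+\|y-b_j(\theta)\|\big)\ge3,$$
with equality exactly when every bracket equals $6$. Lemma 6(ii) gives equality at $y_\theta$. Lemmas 6(i) and 7 show that equality holds nowhere else. Thus $\nu_\theta\in\mathcal U$ and $m(\nu_\theta)=y_\theta$.

Let $\varphi(y)$ be $y(3/2)$ clipped to $[0,1]$. By (3), Lemma 4 applies. Since $|\varphi(y)-\varphi(y')|\le|y(3/2)-y'(3/2)|$, the bound follows. ∎

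The hard laws are themselves easy to learn. The square roots of their atom masses sum to less than $4$, so the empirical measure has expected $\ell_1$ error at most $4/\sqrt n$. Empirical risk minimization therefore has expected excess risk $O(n^{-1/2})$, uniformly in $\theta$.

**Proof of Theorem 1 for $p>1$.** We verify (2) for every closed ball $C$, with center $c$ and radius $r$. Lemma 5 then applies to the balls with centers $d_i$ and radii $2^{-j}$.

Let $m=m(\nu)$, and suppose that $y_k\in C$ and $F_\nu(y_k)\to F_\nu(m)$. Put $A(z)=\|m-z\|$ and $A_k(z)=\|y_k-z\|$. Then
$$\int\Big[\frac{A^p+A_k^p}2-\Big(\frac{A+A_k}2\Big)^p\Big]d\nu\le\frac{F_\nu(m)+F_\nu(y_k)}2-F_\nu\Big(\frac{m+y_k}2\Big)\le\frac{F_\nu(y_k)-F_\nu(m)}2\to0 .$$
The integrand is nonnegative, so along a subsequence it tends to zero almost everywhere. Strict convexity of $s\mapsto s^p$ gives $A_k\to A$ almost everywhere along that subsequence.

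Let $m'(t)$ be $m(t)$ clipped to $[c(t)-r,c(t)+r]$. Then $m'\in C$, and $m'(t)$ lies between $m(t)$ and $y_k(t)$ for all $t$ and $k$. Hence $\|m'-z\|\le\max\{A(z),A_k(z)\}$. In the limit, $\|m'-z\|\le A(z)$ almost everywhere. So $m'$ is a minimizer, and uniqueness gives $m=m'\in C$. ∎

## 6 Extensions

We return to arbitrary $p\ge1$. The constructions below share a planar configuration. With $|\cdot|$ the Euclidean norm, let
$$a_0=(0,0),\quad a_1=(2,10),\quad a_2=(2,-10),\qquad u_t=(\cos t,\sin t)\quad(0\le t\le1).$$
Each $u_t$ is interior to the triangle $a_0a_1a_2$, and $|u_t-a_i|\ge1$. Let $\beta_i(t)>0$ be its barycentric coordinates. Let $\alpha_i(t)$ be the probability weights proportional to $\beta_i(t)|u_t-a_i|^{2-p}$. These are continuous in $t$. The function
$$\Phi_t(u)=\sum_i\alpha_i(t)|u-a_i|^p$$
has zero gradient at $u_t$. It is strictly convex, even for $p=1$, because the $a_i$ are not collinear. So $u_t$ is its unique minimizer.

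We identify $\Theta$ with $K\subset[0,1]$ through $\theta\mapsto\sum_n2\theta_n3^{-n}$.

### 6.1 Polish label spaces

**Lemma 8.** *Let $Z$ be a closed subset of a Polish space $\mathcal Y$, let $s:Z\to[0,1]$ be a continuous injection, and let $b_0,b_1,b_2\notin Z$ be distinct. There is a bounded compatible complete metric with the following property. For each $z\in Z$ and $t=s(z)$, we have $\ell(z,b_i)=|u_t-a_i|$, and $z$ is the unique mean of $\nu_t=\sum_i\alpha_i(t)\delta_{b_i}$.*

*Proof.* Take a compatible complete metric $d\le1$ and put $Z'=Z\cup\{b_0,b_1,b_2\}$. By Tietze's theorem there is a bounded continuous $\psi:\mathcal Y\to\mathbb R^2$ with $\psi(z)=u_{s(z)}$ on $Z$ and $\psi(b_i)=a_i$. Define
$$\Psi(y)=(\psi(y),d(y,Z'))\in\mathbb R^3,\qquad\ell(y,y')=\max\{d(y,y'),|\Psi(y)-\Psi(y')|\}.$$
This metric is bounded, compatible and complete. Since $|u_t-a_i|\ge1$, we have $\ell(z,b_i)=|u_t-a_i|$. For every $y$,
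$$F_{\nu_t}(y)\ge\sum_i\alpha_i(t)|\Psi(y)-(a_i,0)|^p\ge\Phi_t(\psi(y))\ge\Phi_t(u_t)=F_{\nu_t}(z).$$
Equality throughout forces $y\in Z'$ and $\psi(y)=u_t$, and hence $y=z$. ∎

**Proof of Theorem 2(a).** A $\sigma$-compact metric space is covered by countably many compact sets of any prescribed small diameter. Since $F_\nu$ attains its infimum on each, Lemma 5 applies.

Conversely, by Hurewicz's theorem, a Polish space that is not $\sigma$-compact contains a closed copy of $\mathbb N^{\mathbb N}$ (Kechris, 1995, Theorem 7.10). Inside that copy, let $Z_1$ consist of the sequences beginning with $1$. Let $b_0,b_1,b_2$ be the constant sequences with values $2,3,4$, and let $Z_0$ consist of the constant sequences with larger values.

The sets $Z_0$ and $Z_1$ are disjoint and closed, and $Z_0$ is discrete. Recording the gaps between successive ones shows that $\Theta\setminus Q$ is homeomorphic to $\mathbb N^{\mathbb N}$, and hence to $Z_1$. So there is a continuous bijection $s:Z_0\cup Z_1\to\Theta$ with $s(Z_0)=Q$. Apply Lemma 8, and then Lemma 4 with a continuous $\varphi$ equal to $0$ on $Z_0$ and $1$ on $Z_1$. ∎

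### 6.2 Banach label spaces

A norm forces $F_\nu$ to be convex, so we must also control convex combinations of the intended means. Let $W$ be a Banach space with closed unit ball $B_W$, and let $T\subset[0,1]$ be compact. Call $w:T\to B_W$ *admissible* if the following holds: whenever finitely supported probability measures $\pi_n$ on $T$ converge weakly to $\delta_t$, and $\int w\,d\pi_n\to v$ in norm, we have $v=w(t)$.

**Lemma 9.** *Let $w$ be admissible, and put $b_i=(a_i,0)$ and $m_t=(u_t,w(t))$. There is an equivalent norm $N$ on $\mathbb R^2\oplus W$ with the following property. For each $t\in T$, we have $N(m_t-b_i)=|u_t-a_i|$, and $m_t$ is the unique mean of $\nu_t=\sum_i\alpha_i(t)\delta_{b_i}$.*

*Proof.* Let $\Gamma$ be the set of planar unit vectors whose first coordinate lies in $[-\frac14,\frac14]$. Let $B$ be the closed convex hull of
$$\{\pm m_t:t\in T\}\ \cup\ (\Gamma\times B_W).$$
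This set is bounded and symmetric, and it contains the neighborhood $(\operatorname{conv}\Gamma)\times B_W$ of zero. It is therefore the unit ball of an equivalent norm $N$, and $N(u,v)\ge|u|$.

We have $N(m_t-b_0)=1$. For $i=1,2$, the vector $u_t-a_i$ has length at least $9$ and first coordinate of modulus at most $2$. Hence $(m_t-b_i)/|u_t-a_i|\in\Gamma\times B_W$. This proves the claim about distances. Consequently,
$$F_{\nu_t}(u,v)\ge\Phi_t(u)\ge\Phi_t(u_t)=F_{\nu_t}(m_t).$$

If equality holds, then $u=u_t$, and the term $i=0$ gives $N(u_t,v)=1$. So $(u_t,v)$ is a limit of convex combinations of the generators of $B$. The planar part $e$ of each generator is a unit vector, so $|e-u_t|^2=2-2e\cdot u_t$. The weighted average of $|e-u_t|^2$ in these combinations therefore tends to zero.

The generators $-m_{t'}$ and those in $\Gamma\times B_W$ have first coordinate at most $1/4$, whereas $\cos t>1/2$. Their total weight thus tends to zero. Dropping them and normalizing gives measures $\pi_n\to\delta_t$ with $\int w\,d\pi_n\to v$. Admissibility gives $v=w(t)$. ∎

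**Lemma 10** (proof in Section A.2). *If $W$ is not reflexive, there is an admissible $w:\Theta\to B_W$ such that $w(Q)$ and $w(\Theta\setminus Q)$ have disjoint closures.*

**Proof of Theorem 2(b).** In a reflexive space, the continuous convex function $F_\nu$ attains its infimum on every closed ball, so Lemma 5 applies. A nonreflexive space is isomorphic to $\mathbb R^2\oplus W$ with $W$ nonreflexive. Apply Lemmas 10 and 9. Then apply Lemma 4, with $\varphi$ a continuous function of the $W$-coordinate that is $0$ on $w(Q)$ and $1$ on $w(\Theta\setminus Q)$. ∎

### 6.3 Uncountable instance spaces

The first ingredient shows that an arbitrarily small contamination moves a poorly separated mean by a fixed amount.

**Lemma 11** (proof in Section A.3). *Suppose that the mean $m$ of $\nu\in\mathcal U$ is not well separated. There are $r\in(0,1]$ and a bounded set $L\subset\mathcal Y$ with the following property. For every $\varepsilon\in(0,1)$ there is a countably supported law $\pi$ on $L$ such that $(1-\varepsilon)\nu+\varepsilon\pi$ belongs to $\mathcal U$ and its mean is at distance at least $r$ from $m$.*

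The second ingredient is, for $p=1$, the existence statement of Tsir Cohen and Kontorovich (2022). We include a standard sieve proof to cover all $p$.

**Lemma 12** (proof in Section A.4). *A strongly Bayes-consistent learner exists.*

**Proof of Theorem 3.** Assume (i), and fix a sample path on which $R(f_n)\to R^*$. The nonnegative functions $F_{\nu_x}(f_n(x))-F_{\nu_x}(f^*(x))$ tend to zero in $L_1(\mu)$. Every subsequence has a further subsequence along which they tend to zero almost everywhere. Along it, (i) gives $f_n\to f^*$ almost everywhere. Bounded convergence now gives (ii). By Lemma 12, (ii) implies (iii).

Suppose that (i) fails, and take $\nu,m,r,L$ from Lemma 11. Fix an atomless $\mu$. Suppose for a contradiction that a learner recovers $f^*$ for every identifiable distribution with this marginal. Put
$$\Delta_n=\frac1r\int\min\{r,\ell(f_n,m)\}\,d\mu\in[0,1],\qquad\eta=\frac1{30}.$$
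Given a Borel set $A$, a Borel map $g:\mathcal X\setminus A\to L$ and $\lambda\in\mathcal U$, let $P[A,g,\lambda]$ have marginal $\mu$, conditional law $\lambda$ on $A$, and conditional law $\delta_{g(x)}$ off $A$. This distribution is identifiable.

Start with $A_1=\mathcal X$, the empty map $g_1$, and $n_0=1$. We construct decreasing sets $A_k$, successive extensions $g_k$, and increasing integers $n_k$. Writing $\varepsilon_k=\eta2^{-k}/n_{k-1}$ and $P_k=P[A_k,g_k,\nu]$, we will ensure that
$$\mu(A_k\setminus A_{k+1})\le3\varepsilon_k,\qquad\mathbb E_{P_{k+1}}(1-\Delta_{n_k})\le15\eta.\tag{6}$$

At stage $k$, the earlier stages give $\mu(A_k)\ge1-3\eta$. Take $\pi_k$ from Lemma 11 for $\varepsilon_k$, and let
$$P_k'=P[A_k,g_k,(1-\varepsilon_k)\nu+\varepsilon_k\pi_k].$$
Its Bayes predictor is at distance at least $r$ from $m$ throughout $A_k$. Recovery therefore gives an $n_k>n_{k-1}$ with $\mathbb E_{P'_k}(1-\Delta_{n_k})\le4\eta$.

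Split $A_k$ into finitely many, and at least $n_k^2/\eta$, cells of equal measure. Independently for each cell, with probability $\varepsilon_k$, remove the cell from $A_k$ and extend $g_k$ to it by a constant drawn from $\pi_k$. Call the resulting random pair $(A,g)$, and draw a sample of size $n_k$ from $P[A,g,\nu]$.

With probability at least $1-\eta$, no two instances share a cell. Given any such instances, and averaging over $(A,g)$, the labels have the same joint law as under $P'_k$. Hence the average of $\mathbb E_{P[A,g,\nu]}(1-\Delta_{n_k})$ is at most $5\eta$. The average of $\mu(A_k\setminus A)$ is at most $\varepsilon_k$. By Markov's inequality, some outcome $(A_{k+1},g_{k+1})$ satisfies both parts of (6).

Finally, let $A_\infty=\bigcap_kA_k$, let $g_\infty$ be the union of the $g_k$, and put $P_\infty=P[A_\infty,g_\infty,\nu]$. Then
$$\mathrm{TV}(P_\infty,P_{k+1})\le\sum_{j>k}3\varepsilon_j\le3\eta/n_k .$$
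By (6), $\mathbb E_{P_\infty}\Delta_{n_k}\ge1-18\eta=0.4$ for all $k$. But the Bayes predictor of $P_\infty$ equals $m$ on $A_\infty$, so recovery requires $\limsup_n\mathbb E_{P_\infty}\Delta_n\le3\eta=0.1$. This is a contradiction. ∎

**Corollary 13.** *Let $\mathcal X$ be uncountable and $p\ge1$. Recovery is possible under every compatible complete metric on $\mathcal Y$ if and only if $\mathcal Y$ is compact. It is possible under every equivalent norm on a separable Banach space if and only if the space is finite-dimensional. It is impossible in $C[0,1]$.*

*Proof.* In compact spaces and finite-dimensional normed spaces, minimizing sequences are relatively compact by (1). Unique means are therefore well separated.

For the converses, let $T=\{0\}\cup\{1/k:k\ge1\}$. A noncompact Polish space contains a countably infinite closed discrete set. Use three of its points as the $b_i$, map the rest bijectively onto $T$, and apply Lemma 8.

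For an infinite-dimensional space $\mathbb R^2\oplus W$, take a normalized basic sequence $(x_k)$ in $W$, and put $w(1/k)=x_k$ and $w(0)=0$. Admissibility is immediate at the isolated points of $T$. At $0$, any limit $v$ lies in the closed span of the $x_k$ and has all coordinates zero, so $v=0$. Apply Lemma 9.

In both cases $F_{\nu_0}(m(\nu_{1/k}))=\Phi_0(u_{1/k})\to\min F_{\nu_0}$, while $m(\nu_{1/k})\not\to m(\nu_0)$. So condition (i) of Theorem 3 fails.

In $C[0,1]$, let $\nu$ be a symmetric law with support $S=\{z:\|z\|=1,\ z(0)=0\}$. For $z\in S$ we always have $\|y-z\|+\|y+z\|\ge2$. If $y\ne0$, choose distinct $t,t'>0$ at which $y$ has the same nonzero sign. The inequality is then strict for any $z\in S$ with $z(t)=1$ and $z(t')=-1$, and for all nearby $z$. By symmetry and Jensen's inequality, $F_\nu(y)>1=F_\nu(0)$, so the unique mean is $0$. However, tents $y_k$ of height $1$ supported on $[0,1/k]$ satisfy $\|y_k-z\|\to1$ for every $z\in S$. They form a minimizing sequence at distance $1$ from the mean. ∎

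## A Auxiliary proofs

In this appendix, $r_n=1+\log n$.

### A.1 Proof of Lemma 5

Define
$$\hat F_n(y)=\frac1n\sum_{k\le n}\ell(y,Y_k)^p\,\mathbb 1[\langle Y_k\rangle\le r_n],$$
$$\hat M_n=\big\{y:\hat F_n(y)<\hat F_n(d_i)+\langle d_i\rangle^pr_n^{-1/2}\ \text{ for all }i\le n\big\}.$$
The set $\hat M_n$ is open. It is nonempty because it contains a minimizer of $\hat F_n$ over $d_1,\dots,d_n$. Fix $\nu\in\mathcal U$ and let $m=m(\nu)$.

*Almost surely, $m\in\hat M_n$ eventually.* Put $g_i(z)=(\ell(m,z)^p-\ell(d_i,z)^p)/\langle d_i\rangle^p$, so that $\int g_i\,d\nu\le0$. The mean value theorem gives $|g_i(z)|\le c\langle z\rangle^{p-1}$ with $c=p\langle m\rangle^p$. Hence $g_i(Y)\mathbb 1[\langle Y\rangle\le r_n]$ has modulus at most $cr_n^{p-1}$ and expectation at most $c\,\mathbb E\langle Y\rangle^p/r_n$.

By Hoeffding's inequality, the probability that its sample average exceeds its expectation by $1/r_n$ for some $i\le n$ is at most $n\exp(-n/(2c^2r_n^{2p}))$. This is summable. Since $1/r_n=o(r_n^{-1/2})$, the claim follows from the Borel–Cantelli lemma.

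*Almost surely, each $C\in\mathcal C$ with $m\notin C$ eventually misses $\hat M_n$.* The empirical measures $\hat\nu_n$ converge to $\nu$ weakly and in $p$-th moment, almost surely. Hence they converge in the Wasserstein distance $W_p$ (Villani, 2009, Theorem 6.9). Minkowski's inequality gives $|F_{\hat\nu_n}^{1/p}-F_\nu^{1/p}|\le W_p(\hat\nu_n,\nu)$. The truncation changes $F_{\hat\nu_n}(y)$ by at most
$$\langle y\rangle^p\,\frac1n\sum_{k\le n}\langle Y_k\rangle^p\,\mathbb 1[\langle Y_k\rangle>r_n],$$
and this average tends to zero by the strong law. So $\hat F_n\to F_\nu$ uniformly on bounded sets. By (2) and continuity, some $d_i$ has $F_\nu(d_i)<\inf_CF_\nu$. The claim follows.

*The estimator.* Enumerate $\mathcal C$ and mark one point in each member. Let $c_{n,j}$ be the marked point of the first member of diameter at most $2^{-j}$ that meets $\hat M_n$. This choice is measurable, because an open set meets $C$ exactly when it meets a fixed countable dense subset of $C$. By the two claims, for each $j$ the selected member is eventually the first one of diameter at most $2^{-j}$ that contains $m$. From then on, $\ell(c_{n,j},m)\le2^{-j}$.

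Let $J_n$ be the largest $J\le n$ such that $\ell(c_{n,i},c_{n,J})\le2^{1-i}$ for all $1\le i\le J$, and output $\hat y_n=c_{n,J_n}$. For each fixed $j$, the value $J=j$ eventually qualifies. Then $J_n\ge j$, and $\ell(\hat y_n,m)\le2^{1-j}+2^{-j}$. ∎

### A.2 Proof of Lemma 10

We use a theorem of James (1964). If $W$ is not reflexive, there are $x_i\in B_W$ and $x_j^*\in B_{W^*}$, for $i,j\ge1$, such that $x_j^*(x_i)=\frac12$ for $j\le i$ and $x_j^*(x_i)=0$ for $j>i$.

Let $\Sigma\subset\ell_1$ be the set of probability vectors, and put $Jq=\sum_iq_ix_i$. Since $2x_j^*(Jq)=\sum_{i\ge j}q_i$, the map $J$ is injective. We claim that
$$q^n\in\Sigma,\quad Jq^n\to v\quad\Longrightarrow\quad q^n\to q\text{ in }\ell_1\text{ for some }q\in\Sigma\text{ with }Jq=v.\tag{7}$$
Indeed, $q_i^n\to q_i:=2x_i^*(v)-2x_{i+1}^*(v)$. We have $2x_1^*(v)=1$. We also have $x_j^*(v)\to0$, because $v$ lies in the closed span of the $x_i$ and the functionals are uniformly bounded. Hence $\sum_iq_i=1$, and Scheffé's lemma gives (7). In particular, $J$ maps disjoint closed subsets of $\Sigma$ to disjoint closed sets.

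Let $h_i(\theta)=\theta_i2^{-(\theta_1+\dots+\theta_i)}$. Each $h_i$ is continuous. The sum $\sum_ih_i(\theta)$ equals $1$ for $\theta\notin Q$ and is less than $1$ for $\theta\in Q$. With $e_i$ the unit vectors of $\ell_1$, define
$$q(\theta)=\begin{cases}\sum_{i\ge1}h_i(\theta)e_{2i},&\theta\notin Q,\\ e_{2k(\theta)+1},&\theta\in Q,\end{cases}\qquad w(\theta)=Jq(\theta).$$
The vectors supported on even indices and those supported on odd indices form disjoint closed subsets of $\Sigma$. So $w(Q)$ and $w(\Theta\setminus Q)$ have disjoint closures.

To check admissibility, let $\pi_n\to\delta_\theta$ and $\int w\,d\pi_n\to v$. By (7), $\int q\,d\pi_n$ converges in $\ell_1$ to some $\bar q\in\Sigma$ with $J\bar q=v$. Let $\lambda$ be the total mass of $\bar q$ on even indices. Then $\pi_n(\Theta\setminus Q)\to\lambda$, and continuity of $h_i$ gives $\bar q_{2i}=\lambda h_i(\theta)$. Also, $\bar q_{2k+1}$ is the limiting $\pi_n$-mass of the finite set $\{\theta'\in Q:k(\theta')=k\}$. It vanishes unless that set contains $\theta$.

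If $\theta\notin Q$, all odd coordinates vanish, so $\lambda=1$ and $\bar q=q(\theta)$. If $\theta\in Q$, the identity $\lambda=\lambda\sum_ih_i(\theta)$ forces $\lambda=0$, and again $\bar q=q(\theta)$. In both cases $v=w(\theta)$. ∎

### A.3 Proof of Lemma 11

Choose $r\in(0,1]$ and a minimizing sequence for $F_\nu$ that stays at distance at least $2r$ from $m$. Let $L$ be its closed $r$-neighborhood, which is bounded by (1).

We follow the Borwein–Preiss iteration. Put $\Lambda_0=(1-\varepsilon)F_\nu$ and $S_0=\mathcal Y$. For $j\ge1$, choose $z_j\in S_{j-1}$ with
$$v_j:=\Lambda_{j-1}(z_j)\le\inf_{S_{j-1}}\Lambda_{j-1}+\varepsilon2^{-j}(r/j)^p,$$
taking $z_1$ from the minimizing sequence. Set
$$\Lambda_j=\Lambda_{j-1}+\varepsilon2^{-j}\ell(\cdot,z_j)^p,\qquad S_j=\{y\in S_{j-1}:\Lambda_j(y)\le v_j\}.$$
The set $S_j$ is closed, contains $z_j$, and lies within distance $r/j$ of $z_j$. By completeness, $\bigcap_jS_j$ is a single point $y^*$. This point and all the $z_j$ lie within distance $r$ of $z_1$. Hence $\ell(y^*,m)\ge r$, and $\pi=\sum_j2^{-j}\delta_{z_j}$ is a law on $L$.

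The functions $\Lambda_j$ increase to $\Lambda=F_{(1-\varepsilon)\nu+\varepsilon\pi}$. The numbers $v_j$ are nonincreasing, since $z_{j+1}\in S_j$. Also $\Lambda(y^*)\le\lim_jv_j$. If $y\ne y^*$ and $j$ is the first index with $y\notin S_j$, then
$$\Lambda(y)\ge\Lambda_j(y)>v_j\ge\Lambda(y^*).$$
So $y^*$ is the unique mean. ∎

### A.4 Proof of Lemma 12

Let $h_1\equiv d_1,h_2,\dots$ enumerate the functions that take finitely many values among the $d_i$ and whose level sets lie in the algebra generated by a countable base of $\mathcal X$. By (1), $\int\langle f^*\rangle^p\,d\mu<\infty$. So $f^*$ is an $L_p(\mu)$-limit of such functions, and Minkowski's inequality gives $\inf_iR(h_i)=R^*$.

Among the $h_i$ with $i\le n$ and $\sup_x\langle h_i(x)\rangle\le r_n$, let $f_n$ be the first minimizer of
$$\frac1n\sum_{k\le n}\ell(h_i(X_k),Y_k)^p\,\mathbb 1[\langle Y_k\rangle\le r_n].$$
The summands lie in $[0,(2r_n)^p]$. Their expectation differs from $R(h_i)$ by at most $2^p\,\mathbb E\big[\langle Y\rangle^p\mathbb 1[\langle Y\rangle>r_n]\big]$, which tends to zero. By Hoeffding's inequality, a union bound and the Borel–Cantelli lemma, the criterion almost surely approximates the risk uniformly over the candidates, with error tending to zero. Every $h_i$ is eventually a candidate, so $R(f_n)\to R^*$ almost surely. ∎
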